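\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\hW}{\hat{W}}
\newcommand{\E}{\mathrm{E}}

\begin{document}

\title{A Short Proof of the Secure Capacity Theorem for Content Identification with I.I.D.\ Codebooks over Finite Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In content identification, a noisy copy of a work must be recognized from hash values that do not allow the work to be estimated accurately. For finite alphabets, a memoryless channel and i.i.d.\ codebooks, with performance averaged over the codebooks, Tun\c{c}, Altu\u{g}, Kozat and M{\i}h\c{c}ak showed that the capacity is the largest mutual information between a hash symbol and a channel output that the security constraint permits. We give a short, self-contained proof of their theorem. A normalized likelihood ratio integrates to at most one over the errors of the maximum-likelihood decoder, and its reciprocal integrates to at most one over the successes of any decoder. One lemma, based on $\log t\le t$ and the additivity of variance, turns these two facts into achievability and a strong converse. The proof needs no typical sets, thresholds or tail bounds, and neither Fano's inequality nor data processing.
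\end{abstract}

\section{Introduction}
\label{sec:intro}

A service that searches for unauthorized copies of audio or video compares each upload with a database of hash values. The owner of the works wants this search to succeed, but does not want the service to be able to reconstruct the works. The question is how many works can be told apart at a given level of privacy.

Tun\c{c}, Altu\u{g}, Kozat and M{\i}h\c{c}ak \cite{tunc} treat this as a communication problem with two codebooks. The encoder holds the works, the decoder holds their hashes, and an upload is the output of a noisy channel. For i.i.d.\ codebooks over finite alphabets and a memoryless channel, they show that the capacity is $\max I(U;Y)$. Here $U$ is a hash symbol, $Y$ is an output symbol, and the maximum is over the laws under which every estimate of the content symbol from $U$ has expected distortion at least $\alpha$. Their proof follows \cite{altug}, where the hashing channel is fixed. It uses joint typicality for achievability, and an injectivity lemma, data processing and Fano's inequality for the converse.

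For a fixed law and no security constraint, the model is the identification system of Willems et al.\ \cite{willems}, who found the capacity $I(U;Y)$. A strong converse for that system is due to Yachongka and Yagi; see \cite{zhou} for this result and its refinements. The shortest earlier routes to the theorem that we know come from channel coding, and they are of two kinds. The first takes achievability from Lomnitz and Feder \cite{lomnitz} or from Yassaee, Aref and Gohari \cite{yassaee}, where a one-shot error bound is followed by the law of large numbers. It then proves the converse by a separate entropy argument with Fano's inequality and data processing. The second reads both directions from the distribution of one statistic, as in Shannon \cite{shannon}, Verd\'u and Han \cite{verdu} and, recently, Elkayam and Feder \cite{elkayam}. In each direction it splits the sample space at a threshold, bounds the two parts separately, and then chooses the threshold.

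The proof below needs neither the entropy argument nor the splitting. Let $Z$ be the likelihood ratio of the true hash, divided by the number of works. Then
\begin{equation}
\E[Z;\ \text{error}]\le 1
\qquad\text{and}\qquad
\E[1/Z;\ \text{success}]\le 1,
\label{eq:pair}
\end{equation}
the first for maximum-likelihood decoding and the second for every decoder. At length $n$ and rate $R$, the variable $\log Z$ differs from $n(I(U;Y)-R)$ by $O(\sqrt n)$ on average. Integrating $-1/Z\le\log Z\le Z$ over the two events therefore gives the two halves of the theorem. The bounds are uniform in the law of the codebooks, so this law may change with $n$.

The ingredients are classical. The first inequality in \eqref{eq:pair} rests on the fact that the likelihood ratio of a wrong codeword has mean one, which also drives \cite{lomnitz,yassaee}. The second is the change of measure behind the converses of \cite{wolfowitz,verdu}. The use of a variance bound for a strong converse goes back to Wolfowitz \cite{wolfowitz}, and the single-letter form of the security constraint is from \cite{tunc}. Our contribution is to put the two halves in the reciprocal form \eqref{eq:pair}, so that one integration with no auxiliary parameter finishes both. No cited result is used in the proof.

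Section~\ref{sec:setup} fixes the notation and the model. Section~\ref{sec:results} states the theorem, and proves achievability in Section~\ref{ssec:ach} and the converse in Section~\ref{ssec:conv}. Section~\ref{sec:binary} gives a binary example, and Section~\ref{sec:conclusions} concludes.

\section{Notation and Problem Setup}
\label{sec:setup}

\subsection{Notation}

Logarithms are to base $2$, and $\log t\le t$ for all $t>0$. Boldface letters are vectors of length $n$. A probability mass function (p.m.f.) evaluated at a vector or a codebook means the product over its letters. We write $\E[V;A]$ for the expectation of $V$ times the indicator of the event $A$. Sums involving ratios run over the terms whose denominators are positive.

\subsection{Problem Setup and Relevant Definitions}

Fix finite alphabets $\cX$, $\cU$, $\cY$, a memoryless channel $p(y|x)$, and a distortion function $d:\cX\times\cX\to[0,\infty)$.

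\begin{definition}
An $(M,n)$ \emph{memoryless asymmetric channel code} (MACC) is given by a p.m.f.\ $p=p(u,x)$ and a decoder $g$. The pairs $(U_i(w),X_i(w))$, for $1\le w\le M$ and $1\le i\le n$, are i.i.d.\ with law $p$. An independent message $W$ is uniform on $\{1,\dots,M\}$, and $\bY$ is the channel output for the input $\bX(W)$. The decoder sees $\bY$ and the hash codebook $\cC=(\bU(1),\dots,\bU(M))$, and returns $\hW=g(\cC,\bY)\in\{0,1,\dots,M\}$.
\end{definition}

The rate of the code is $R_n=\frac1n\log M$. Its average and maximal error probabilities are
\[
P_e^{(n)}=\Pr(\hW\ne W),\qquad
\lambda^{(n)}=\max_w\Pr(\hW\ne w\mid W=w).
\]
Its security level is the least distortion with which a work can be estimated from its hash:
\[
S_n=\min_{\pi_1,\dots,\pi_n:\,\cU^n\to\cX}\ \frac1n\sum_{i=1}^n\E\, d\big(\pi_i(\bU(W)),X_i(W)\big).
\]
The code is \emph{$\alpha$-secure} if $S_n\ge\alpha$.

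\begin{remark}
As in the proofs of \cite{tunc}, all probabilities include the drawing of the codebooks. If both codebooks were fixed and the hashes were distinct, some estimator would recover every work by table lookup.
\end{remark}

Let $(U,X,Y)$ have law $p(u,x)p(y|x)$. We use the letter $p$ also for its marginals and conditionals. Given $W=w$, the triples $(U_i(w),X_i(w),Y_i)$ are by construction independent copies of $(U,X,Y)$, and they are independent of the other codewords. In particular, for $c=(\bu(1),\dots,\bu(M))$,
\begin{equation}
\Pr(W=w,\ \cC=c,\ \bY=\by)=\frac1M\,p(c)\,p(\by|\bu(w)).
\label{eq:law}
\end{equation}

\section{Capacity Results Under Security Constraints}
\label{sec:results}

\subsection{The Secure MACC Capacity}

A pair $(R,\alpha)$ with $R\ge0$ is \emph{achievable} if some sequence of $(\lceil 2^{nR}\rceil,n)$ MACCs has $P_e^{(n)}\to0$ and $\liminf S_n\ge\alpha$. The p.m.f.\ may depend on $n$. The \emph{secure MACC capacity} $C(\alpha)$ is the supremum of the $R$ for which $(R,\alpha)$ lies in the closure of the set of achievable pairs, with $\sup\emptyset=0$. Put
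\[
I(p)=I(U;Y),\qquad
D(p)=\min_{\pi:\,\cU\to\cX}\E\, d(\pi(U),X),\qquad
P_\alpha=\{p: D(p)\ge\alpha\}.
\]
The function $I(p)=H(U)+H(Y)-H(U,Y)$ is continuous, and so is $D$, a minimum of finitely many linear functions. Hence $P_\alpha$ is compact, and $I$ attains its maximum there when $P_\alpha$ is nonempty. The following is the main theorem of \cite{tunc}.

\begin{theorem}
\label{thm:main}
In the model of Section~\ref{sec:setup}, for every $\alpha$ with $P_\alpha\ne\emptyset$,
\[
C(\alpha)=\max_{p\in P_\alpha}I(U;Y).
\]
If $P_\alpha=\emptyset$, then $C(\alpha)=0$.
\end{theorem}

The proof uses two lemmas, one for security and one for reliability.

\begin{lemma}
\label{lem:security}
Every MACC with p.m.f.\ $p$ has $S_n=D(p)$.
\end{lemma}

\begin{IEEEproof}
Condition on $W$ and on the letters $U_j(W)$ with $j\ne i$. The pair $(U_i(W),X_i(W))$ still has law $p$, and $\pi_i$ becomes a function of $U_i(W)$ alone. So the $i$th term in $S_n$ is at least $D(p)$. Applying an optimal $\pi$ to each letter gives equality.
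\end{IEEEproof}

Define the score of message $w$, the score of the true message, and a constant by
\[
Z_w=\frac{p(\bY|\bU(w))}{M\,p(\bY)},\qquad Z=Z_W,\qquad \sigma=2\sqrt{|\cY|+1}.
\]
Note that $0<Z<\infty$ with probability one.

\begin{lemma}
\label{lem:key}
For every MACC with p.m.f.\ $p$ and every event $A$,
\begin{align}
n\,(I(p)-R_n)\Pr(A)&\le \E[Z;A]+\sigma\sqrt n, \label{eq:up}\\
n\,(R_n-I(p))\Pr(A)&\le \E[1/Z;A]+\sigma\sqrt n. \label{eq:down}
\end{align}
The same holds conditionally on $W=w$.
\end{lemma}

\begin{IEEEproof}
Let $L=p(Y|U)/p(Y)$, so that $\E\log L=I(p)$. We have $\E L\le\E[1/p(Y)]\le|\cY|$ and $\E[1/L]\le\sum_{u,y}p(u)p(y)=1$. Taking $t=L^{\pm1/2}$ in $\log t\le t$ gives $(\log L)^2\le4(L+1/L)$. Thus $\log L$ has variance at most $\sigma^2$.

With or without conditioning on $W=w$, the variable $\Delta=\log Z-n(I(p)-R_n)$ is a sum of $n$ independent copies of $\log L-I(p)$. Hence $\E|\Delta|\le(\E\Delta^2)^{1/2}\le\sigma\sqrt n$. Since $-1/Z\le\log Z\le Z$,
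\[
-1/Z-|\Delta|\ \le\ n\,(I(p)-R_n)\ \le\ Z+|\Delta|.
\]
Integrate over $A$.
\end{IEEEproof}

From now on, $\epsilon_n=(1+\sigma\sqrt n)/n$. This sequence tends to zero and does not depend on $p$ or $M$.

\subsection{Achievability}
\label{ssec:ach}

\begin{theorem}
\label{thm:ach}
For all $p$, $M$ and $n$, a decoder that returns a message of largest score satisfies
\[
(I(p)-R_n)\,\lambda^{(n)}\le\epsilon_n .
\]
\end{theorem}

\begin{IEEEproof}
Condition on $W=w$ throughout. For $v\ne w$ the hash $\bU(v)$ is independent of $\bY$, so $\E Z_v=\frac1M\sum_{\bu,\by}p(\bu)p(\by|\bu)=1/M$. When the decoder errs, some wrong score is at least $Z$. Therefore
\[
\E[Z;\hW\ne w]\le\sum_{v\ne w}\E Z_v\le1 .
\]
Apply \eqref{eq:up} to $A=\{\hW\ne w\}$.
\end{IEEEproof}

This gives the lower bound in Theorem~\ref{thm:main}. Fix $p\in P_\alpha$ and use it at every length, with $M=\lceil2^{nR}\rceil$. The codes are $\alpha$-secure by Lemma~\ref{lem:security}. If $0<R<I(p)$, then $R_n\to R$, and Theorem~\ref{thm:ach} gives $P_e^{(n)}\le\lambda^{(n)}\to0$. If $R=0$, there is one message and no error. So $(I(p),\alpha)$ lies in the closure of the achievable pairs, and $C(\alpha)\ge I(p)$.

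\subsection{Converse}
\label{ssec:conv}

\begin{theorem}
\label{thm:conv}
For all $p$, $M$ and $n$, every decoder satisfies
\[
(R_n-I(p))\,(1-P_e^{(n)})\le\epsilon_n .
\]
\end{theorem}

\begin{IEEEproof}
By \eqref{eq:law}, the probability of a possible outcome $(w,c,\by)$, divided by the value of $Z$ at that outcome, is $p(c)p(\by)$. For each $(c,\by)$, at most one $w$ is decoded correctly. Therefore
\[
\E[1/Z;\hW=W]\le\sum_{c,\by}p(c)p(\by)=1 .
\]
Apply \eqref{eq:down} to $A=\{\hW=W\}$.
\end{IEEEproof}

This gives the rest of Theorem~\ref{thm:main}. If codes with p.m.f.s $p_n$ achieve $(R',\alpha')$, then $\liminf I(p_n)\ge R'$ by Theorem~\ref{thm:conv}, and $\liminf D(p_n)\ge\alpha'$ by Lemma~\ref{lem:security}. So if $(R,\alpha)$ is a limit of achievable pairs, then for each $k\ge1$ some p.m.f.\ $q_k$ has
\[
I(q_k)\ge R-1/k,\qquad D(q_k)\ge\alpha-1/k .
\]
By continuity, a limit point $p$ of $(q_k)$ has $I(p)\ge R$ and $p\in P_\alpha$. Thus $C(\alpha)\le\max_{P_\alpha}I$ when $P_\alpha$ is nonempty. When $P_\alpha$ is empty, no such $R$ exists and $C(\alpha)=0$. The proof of Theorem~\ref{thm:main} is complete.

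\begin{remark}
The converse is strong. By Lemma~\ref{lem:security} and Theorems~\ref{thm:main} and~\ref{thm:conv}, an $\alpha$-secure MACC with $R_n>C(\alpha)$ decodes correctly with probability at most $\epsilon_n/(R_n-C(\alpha))$.
\end{remark}

\section{Binary Content With Hamming Distortion}
\label{sec:binary}

As an illustration, let $\cX=\cY=\{0,1\}$, let the channel be binary symmetric with crossover probability $p_1$, let $d$ be the Hamming distortion, and let $0\le\alpha\le1/2$. Write $h$ for the binary entropy function and $\phi(t)=h(p_1+t(1-2p_1))$. When the hashing channel is restricted to be binary symmetric, the best rate is $1-\phi(\alpha)$ \cite{tunc}. Without that restriction, and for $|\cU|\ge3$, Theorem~\ref{thm:main} gives
\[
C(\alpha)=(1-2\alpha)\,(1-h(p_1)).
\]

To see this, we use the chord argument familiar from the bound of Hellman and Raviv \cite{hellman}. Put $t_u=\min_x p(x|u)$, so that $D(p)=\E t_U$ and $H(Y|U)=\E\phi(t_U)$. Since $\phi$ is concave, $\phi(t)\ge h(p_1)+2t(1-h(p_1))$ on $[0,1/2]$. With $H(Y)\le1$, this gives $I(p)\le(1-2\alpha)(1-h(p_1))$ for all $p\in P_\alpha$. For equality, take $X$ uniform and obtain $U$ by erasing $X$ independently with probability $2\alpha$. Then $H(Y)=1$, $t_U\in\{0,1/2\}$ and $D(p)=\alpha$.

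\section{Conclusions}
\label{sec:conclusions}

For i.i.d.\ codebooks over finite alphabets and a memoryless channel, both halves of the secure capacity theorem of \cite{tunc} come from the two bounds in \eqref{eq:pair} and one shared lemma. The security constraint adds one conditioning step, and the closure in the definition of capacity adds one limit point. The cost of this brevity is in the speed of convergence. At a fixed rate away from capacity our bounds decay as $n^{-1/2}$, whereas longer arguments give exponential bounds and second-order terms for a fixed law \cite{zhou}. The capacity theorem does not need these refinements.

\end{document}
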